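# A short proof of the uniform central limit theorem for neural network based autoregressive processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the uniform central limit theorem of Kirch and Tadjuidje Kamgaing for feedforward neural networks evaluated along a $\beta$-mixing time series. Tightness follows from the convexity of a smoothed maximum, Hölder's inequality and a sum over dyadic nets, without blocking, coupling, truncation or empirical process theory. The proof requires no entropy condition, and a moment of any positive order suffices.

**Keywords:** Uniform central limit theorem, absolute regularity, maximal inequality, neural network, autoregressive process

**AMS Subject Classification 2020:** 60F05, 60F17, 62M45

## 1 Introduction

A uniform central limit theorem combines convergence of finite-dimensional distributions with tightness. For mixing observations the first part is classical. The work lies in the second, particularly if the mixing coefficients decay slowly.

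In this paper the index set is a family of neural networks with one hidden layer of $H$ neurons and activation function $\psi$,

$$f(\mathbf{x},\theta)=c_0+\sum_{h=1}^H c_h\,\psi(\langle \mathbf{a}_h,\mathbf{x}\rangle+b_h),\qquad \mathbf{x}\in\mathbb{R}^p. \tag{1.1}$$

The parameter $\theta\in\mathbb{R}^d$, $d=H(p+2)+1$, collects all $c_h$, $\mathbf{a}_h$ and $b_h$. The networks are evaluated at the lag vectors $\mathbb{X}_t=(X_t,\ldots,X_{t-p+1})$ of a time series, as in the autoregressive model $X_t=f(\mathbb{X}_{t-1},\theta_0)+e_t$. Kirch and Tadjuidje Kamgaing [13, Theorem 2.1] obtained a central limit theorem uniformly in $\theta$ and used it to study the power of change-point tests.

Their proof rests on a general result of Arcones and Yu [3]. One can also apply the bracketing theorem of Doukhan et al. [8]. Both results are proved by comparing the time series with independent blocks. The resulting maximal inequalities have remainder terms, so that the chaining has to be stopped or truncated at levels depending on the sample size. Arguments based on high moments, as in Andrews and Pollard [2], need a mixing rate that increases with $d$. The recent theorem of Dedecker et al. [6] allows strong mixing, but needs a geometric rate and again uses adaptive truncation.

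We use instead a maximal inequality without remainder term (Lemma 4.2), which is proved directly from the definition of $\beta$-mixing. It involves the norm of an envelope of the functions rather than the largest of their norms. This would be too crude for the general classes in [3] and [8], but it is enough for increments of (1.1). The inequality can therefore be summed over all scales with the sample size held fixed.

The ingredients have precedents. Lemma 4.2 is a dependent version of Nemirovski's inequality (cf. Dümbgen et al. [9], and Hill [10] for versions with remainder terms). The closest earlier result is the moment bound in smooth Banach spaces of Dedecker and Merlevède [7, Theorem 2.1]. Applied in $\ell^q$, with $q$ logarithmic in the dimension, it also yields the lemma up to a constant. Our double telescoping sum is taken from that line of work, which goes back to Rio [14] and Dedecker and Doukhan [5]. Exponential weights, and the stability of online algorithms, have been used for mixing data in learning theory [1, 4]. Chaining with a random Lipschitz constant is the method of Jain and Marcus [12] for independent data. Our contribution is to combine these ideas into a short and complete proof of tightness.

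Section 2 states the theorem, Section 3 recalls its use in change-point analysis, and Section 4 contains the proofs.

## 2 Uniform Central Limit Theorem

Let $\{X_t:t\in\mathbb{Z}\}$ be strictly stationary. No autoregressive structure is assumed.

**Definition 2.1.** *(Mixing coefficients) For $k\geqslant1$, $\beta(k)$ is the distance $\sup_A|P(A)-Q(A)|$ between the joint law $P$ of $(X_u)_{u\leqslant0}$ and $(X_u)_{u\geqslant k}$ and the product $Q$ of their laws. For $k\leqslant0$ we put $\beta(k)=1$.*

We make two assumptions.

**C. 1.** The set $\Theta\subset\mathbb{R}^d$ is compact, and $\psi$ is bounded and Lipschitz continuous.

This covers the continuously differentiable sigmoid functions with bounded derivative considered in [13].

**C. 2.** For some $\tau>2$ and some $\nu>0$,

$$K:=p+\sum_{k\geqslant1}\beta(k)^{1-2/\tau}<\infty,\qquad \mathbb{E}|X_1|^\nu<\infty.$$

In [13] it is assumed that $\nu>2$ and $k^{\tau/(\tau-2)}(\log k)^{2(\tau-1)/(\tau-2)}\beta(k)\to0$. Then $\beta(k)^{1-2/\tau}=o\big(k^{-1}(\log k)^{-(2-2/\tau)}\big)$, which is summable because $2-2/\tau>1$. Thus the assumptions of [13] imply ours. The entropy condition C.3 of that paper will not be needed.

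For a function $g$ on $\mathbb{R}^p$ write $\|g\|_{L^r}=(\mathbb{E}|g(\mathbb{X}_0)|^r)^{1/r}$ and

$$G_n[g]=\frac1{\sqrt n}\sum_{t=1}^n\big(g(\mathbb{X}_t)-\mathbb{E}g(\mathbb{X}_t)\big),\qquad G_n(\theta)=G_n[f(\cdot,\theta)].$$

The usual vector norms are denoted by $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$. The modulus of continuity of a function $z$ on $\Theta$ is $\omega(z,\delta)=\sup\{|z(\theta)-z(\theta')|:\|\theta-\theta'\|_2\leqslant\delta\}$.

**Theorem 2.1.** *Under C.1 and C.2,*

$$\{G_n(\theta);\theta\in\Theta\}\xrightarrow{w}\{G(\theta);\theta\in\Theta\}\quad\text{in } l_\infty(\Theta),$$

*where $G$ is a centered Gaussian process with*

$$\mathbb{E}\,G(\theta)G(\theta')=\sum_{k\in\mathbb{Z}}\operatorname{Cov}\big(f(\mathbb{X}_0,\theta),f(\mathbb{X}_k,\theta')\big). \tag{2.1}$$

*It has a version whose paths are bounded and uniformly continuous, both for the Euclidean distance and for $\rho(\theta,\theta')=\|f(\cdot,\theta)-f(\cdot,\theta')\|_{L^2}$. Moreover, with $\gamma=\min(1,\nu/\tau)$, there is a constant $C$ such that for all $n\geqslant1$ and $m\geqslant0$*

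$$\mathbb{E}\sup_{\theta\in\Theta}|G_n(\theta)|\leqslant C,\qquad \mathbb{E}\,\omega(G_n,2^{-m})\leqslant C\,2^{-\gamma m}\sqrt{m+1}. \tag{2.2}$$

*In particular, $\sup_{\theta\in\Theta}|G_n(\theta)|=O_P(1)$.*

As in the statement in [13], the exponents $\tau$ and $\nu$ are unrelated. The proof there invokes [3] with the exponent $\min(\tau,\nu)$. Since the mixing condition becomes stronger as the exponent decreases, the case $\nu<\tau$ needs a further argument. Here it is covered by the choice of $\gamma$.

## 3 Change-point tests under local alternatives

Suppose that we observe $Z_1,\ldots,Z_n$, where $Z_t=X_t$ up to time $k^*=\lfloor\lambda n\rfloor$, $0<\lambda<1$. The later observations are arbitrary and may depend on $n$. For an estimator $\widehat\theta_n$ with values in $\Theta$ let

$$\hat S_n(k)=\sum_{t=p+1}^k\big(Z_t-f((Z_{t-1},\ldots,Z_{t-p}),\widehat\theta_n)\big),\qquad \delta_n=\mathbb{E}X_1-\mathbb{E}f(\mathbb{X}_0,\theta)\big|_{\theta=\widehat\theta_n}.$$

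The following expansion is the argument of [13], which carries over to our assumptions.

**Corollary 3.1.** *Assume C.1, C.2, $\mathbb{E}|X_1|<\infty$ and $\sum_{t=1}^n(X_t-\mathbb{E}X_1)=O_P(\sqrt n)$. Then, for deterministic integers $1\leqslant\ell_n\leqslant k^*-p$,*

$$\hat S_n(k^*)-\hat S_n(k^*-\ell_n)=\ell_n\delta_n+O_P\big(\sqrt{\ell_n}\big).$$

The power statements of [13, Theorem 3.1] are read off from this expansion. One takes $\ell_n=k^*-p$ for the cumulative sum statistics and the window length for the moving sum statistic.

## 4 Proofs

Two lemmas are needed. The first is a standard covariance inequality (cf. Yoshihara [15, Lemma 1]). What matters is that its constant does not depend on the dimension.

**Lemma 4.1.** *Let $s,k\in\mathbb{Z}$, and let $U$ and $V$ be random vectors of equal dimension with finite moments of order $\tau$. If $U$ is a function of $(X_u)_{u\leqslant s}$, $V$ is a function of $(X_u)_{u\geqslant s+k}$ and $\mathbb{E}V=0$, then*

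$$|\mathbb{E}\langle U,V\rangle|\leqslant2\,\beta(k)^{1-2/\tau}\,\big(\mathbb{E}\|U\|_1^\tau\big)^{1/\tau}\big(\mathbb{E}\|V\|_\infty^\tau\big)^{1/\tau}.$$

**Proof.** Let $P$ be the law of $(U,V)$ and $Q$ the product of its marginals, so that $\int\langle u,v\rangle\,dQ=0$. The measure $\mu=|P-Q|$ has mass at most $2\beta(k)$ and satisfies $\mu\leqslant P+Q$. By Hölder's inequality,

$$|\mathbb{E}\langle U,V\rangle|\leqslant\int\|u\|_1\|v\|_\infty\,d\mu\leqslant(2\beta(k))^{1-2/\tau}\big(2\mathbb{E}\|U\|_1^\tau\big)^{1/\tau}\big(2\mathbb{E}\|V\|_\infty^\tau\big)^{1/\tau}.$$

■

**Lemma 4.2.** *Let $K<\infty$, and let $g_1,\ldots,g_N$ be measurable functions with $|g_i|\leqslant F$ and $\|F\|_{L^\tau}<\infty$. Then for every $n\geqslant1$*

$$\mathbb{E}\max_{i\leqslant N}|G_n[g_i]|\leqslant8\,\|F\|_{L^\tau}\sqrt{K\log(2N)}.$$

**Proof.** Let $\xi_t\in\mathbb{R}^{2N}$ have the coordinates $\pm(g_i(\mathbb{X}_t)-\mathbb{E}g_i(\mathbb{X}_t))$, so that $(\mathbb{E}\|\xi_t\|_\infty^\tau)^{1/\tau}\leqslant2\|F\|_{L^\tau}$. Put $S_t=\xi_1+\dots+\xi_t$ and $S_0=0$. For $\kappa>0$ consider the convex function

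$$\Phi(y)=\frac1\kappa\log\sum_{i=1}^{2N}e^{\kappa y_i}\geqslant\max_i y_i.$$

Its gradient is the probability vector $w(y)$ with entries $w_i(y)=e^{\kappa y_i}/\sum_je^{\kappa y_j}$. The derivative of $w_i$ in direction $h$ is $\kappa w_i(h_i-\langle w,h\rangle)$, which is at most $2\kappa w_i\|h\|_\infty$ in absolute value. Summing over $i$ and integrating along a segment gives

$$\|w(y+h)-w(y)\|_1\leqslant2\kappa\|h\|_\infty. \tag{4.1}$$

By convexity, $\Phi(S_t)-\Phi(S_{t-1})\leqslant\langle w(S_t),\xi_t\rangle$. We sum over $t$ and write $w(S_t)=w(0)+\sum_{s=1}^tU_s$ with $U_s=w(S_s)-w(S_{s-1})$. This yields

$$\sqrt n\,\max_{i\leqslant N}|G_n[g_i]|\leqslant\Phi(S_n)\leqslant\frac{\log(2N)}\kappa+\langle w(0),S_n\rangle+\sum_{1\leqslant s\leqslant t\leqslant n}\langle U_s,\xi_t\rangle. \tag{4.2}$$

The term $\langle w(0),S_n\rangle$ has mean zero. The vector $U_s$ is a function of $(X_u)_{u\leqslant s}$, and $\|U_s\|_1\leqslant2\kappa\|\xi_s\|_\infty$ by (4.1). The vector $\xi_t$ is a centered function of $(X_u)_{u\geqslant t-p+1}$. Hence Lemma 4.1 gives

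$$\mathbb{E}\langle U_s,\xi_t\rangle\leqslant16\,\kappa\,\|F\|_{L^\tau}^2\,\beta(t-s-p+1)^{1-2/\tau}.$$

Since $\sum_{k\geqslant0}\beta(k-p+1)^{1-2/\tau}=K$, the right-hand side of (4.2) has expectation at most

$$\frac{\log(2N)}\kappa+16\,\kappa\,nK\,\|F\|_{L^\tau}^2.$$

Taking the infimum over $\kappa>0$ completes the proof. ■

The only limit theorem we quote is Ibragimov's scalar central limit theorem [11, Theorem 18.5.4]. It identifies the limit and plays no role in tightness.

*If $\{\eta_t\}$ is a strictly stationary, bounded, centered real sequence with summable strong mixing coefficients, then $\sigma^2=\sum_{k\in\mathbb{Z}}\mathbb{E}\eta_0\eta_k$ converges absolutely and $n^{-1/2}\sum_{t=1}^n\eta_t$ converges in law to $N(0,\sigma^2)$.*

The case $\sigma^2=0$ is included, since the variance of the normalized sum then tends to zero.

**Proof of Theorem 2.1.** Constants $C$ may change from line to line but depend on neither $n$ nor $m$.

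*Increments.* Changing $\theta$ to $\theta'$ changes each argument of $\psi$ in (1.1) by at most $(1+\|\mathbf{x}\|_2)\|\theta-\theta'\|_2$. By C.1 there is therefore a constant $D$ such that, for $\theta,\theta'\in\Theta$, we have $|f(\mathbf{x},\theta)|\leqslant D$ and

$$|f(\mathbf{x},\theta)-f(\mathbf{x},\theta')|\leqslant D\min\big(1,(1+\|\mathbf{x}\|_2)\|\theta-\theta'\|_2\big)\leqslant L(\mathbf{x})\,\|\theta-\theta'\|_2^\gamma. \tag{4.3}$$

Here $L(\mathbf{x})=D(1+\|\mathbf{x}\|_2)^\gamma$, and we used $\min(1,u)\leqslant u^\gamma$. As $\gamma\tau\leqslant\nu$, we have $\|L\|_{L^\tau}<\infty$. In particular, $G_n$ is a random element of the separable space $\mathcal{C}(\Theta)$ of continuous functions.

*Tightness.* For $m\geqslant0$ choose $\Theta_m\subset\Theta$ with at most $C2^{md}$ points such that each $\theta\in\Theta$ is within distance $2^{-m}$ of some $\pi_m\theta\in\Theta_m$. Let

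$$\Delta_m=\max\big\{|G_n(u)-G_n(v)|:\ u\in\Theta_m,\ v\in\Theta_{m+1},\ \|u-v\|_2\leqslant3\cdot2^{-m}\big\}.$$

This maximum involves at most $C2^{2md}$ functions $f(\cdot,u)-f(\cdot,v)$. By (4.3) they have the envelope $(3\cdot2^{-m})^\gamma L$, so Lemma 4.2 gives

$$\mathbb{E}\Delta_m\leqslant C\,2^{-\gamma m}\sqrt{m+1}. \tag{4.4}$$

As $G_n$ is continuous, telescoping along $\pi_m\theta,\pi_{m+1}\theta,\ldots$ shows that $|G_n(\theta)-G_n(\pi_m\theta)|\leqslant\sum_{j\geqslant m}\Delta_j$. If $\|\theta-\theta'\|_2\leqslant2^{-m}$, then $\|\pi_m\theta-\pi_{m+1}\theta'\|_2\leqslant3\cdot2^{-m}$. Passing from $\theta$ to $\theta'$ through these two points, we obtain

$$\omega(G_n,2^{-m})\leqslant\sum_{j\geqslant m}\Delta_j+\Delta_m+\sum_{j\geqslant m+1}\Delta_j=2\sum_{j\geqslant m}\Delta_j.$$

Together with (4.4) this proves the second bound in (2.2). The first follows from $\sup_\Theta|G_n|\leqslant\max_{\Theta_0}|G_n|+\omega(G_n,1)$ and Lemma 4.2 with $F=D$.

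By (2.2), the functional $R(z)=\sup_\Theta|z|+\sum_{m\geqslant0}2^{\gamma m/2}\omega(z,2^{-m})$ satisfies $\sup_n\mathbb{E}R(G_n)<\infty$. The sets $\{R\leqslant r\}$ are compact in $\mathcal{C}(\Theta)$ by the Arzelà–Ascoli theorem. Markov's inequality now shows that $\{G_n\}$ is tight.

*The limit.* A finite linear combination of the sequences $\{f(\mathbb{X}_t,\theta)-\mathbb{E}f(\mathbb{X}_t,\theta)\}$ is stationary, bounded and centered. Its strong mixing coefficient at lag $k$ is at most $\beta(k-p+1)$, which is summable by C.2. By Ibragimov's theorem and the Cramér–Wold device, the finite-dimensional distributions of $G_n$ converge to centered Gaussian laws with covariance (2.1). By Prokhorov's theorem, $G_n\xrightarrow{w}G$ in $\mathcal{C}(\Theta)$, and hence in $l_\infty(\Theta)$. Since $\Theta$ is compact, the paths of $G$ are bounded and uniformly continuous for the Euclidean distance.

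It remains to consider $\rho$, which is continuous on $\Theta^2$ by (4.3). If $\rho(\theta,\theta')=0$, then $G(\theta)=G(\theta')$ almost surely by (2.1). Applying this on a countable dense subset of $\{\rho=0\}$ and using continuity, we see that almost every path satisfies the equality on all of $\{\rho=0\}$. For such a path and any $\varepsilon>0$, $\rho$ is positive on the compact set $\{(\theta,\theta'):|G(\theta)-G(\theta')|\geqslant\varepsilon\}$, and so is bounded away from zero there. This is uniform continuity with respect to $\rho$. ■

**Proof of Corollary 3.1.** With sums taken over $k^*-\ell_n<t\leqslant k^*$,

$$\big|\hat S_n(k^*)-\hat S_n(k^*-\ell_n)-\ell_n\delta_n\big|\leqslant\Big|\sum_t(X_t-\mathbb{E}X_1)\Big|+\sup_{\theta\in\Theta}\Big|\sum_t\big(f(\mathbb{X}_{t-1},\theta)-\mathbb{E}f(\mathbb{X}_0,\theta)\big)\Big|.$$

By stationarity, the first term is $O_P(\sqrt{\ell_n})$ by assumption and the second by (2.2). ■
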